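# The algorithmic barrier of oracle-based local search on random $k$-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic local search SAT solvers can be guided by an "oracle", an instance-specific product distribution that is usually supplied by a graph neural network (GNN). Kramer, Boes and Eisert found that such oracles raise the clause density up to which the Moser–Tardos algorithm and WalkSAT solve random instances. They asked whether better oracles can reach the satisfiability threshold. We answer this question for large clause width $k$. For both solvers there is a sharp transition when the oracle's confidence in a variable reaches $1-1/k$. Slightly more confident oracles can solve every satisfiable instance. Slightly less confident ones need exponential time far below the threshold, even if they are computed from a solution. GNNs of bounded depth fail at the same densities, whatever their confidence. For the Moser–Tardos algorithm we also locate the barrier. With marginals in $[\delta,1-\delta]$, where $\delta\ge \ln^4k/k$, the best oracle reaches density $(1+o_k(1))\,2^k/(2\delta(1-\delta)k^2)$, and so does an oracle that never reads the instance.

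## I. Introduction

*Stochastic local search* (SLS) attacks the *Boolean satisfiability problem* (SAT) by repeatedly picking a violated clause and changing some of its variables at random. On random instances, such solvers meet an *algorithmic barrier*. This is a clause density, below the satisfiability threshold, at which their running time becomes exponential.

Kramer, Boes and Eisert [1] proposed to move this barrier by learning. In their scheme an *oracle factory* reads the instance once and returns a product distribution, the *oracle*. The oracle then replaces the fair coins of the *Moser–Tardos* (MT) algorithm [2] or of WalkSAT. With a *graph neural network* (GNN) as the factory, they saw the MT barrier on random 3-SAT rise from about $2.6$ to about $3.1$. They left open whether better factories can take it to the satisfiability threshold. They also showed, on a hard family of formulas, that WalkSAT is efficient once the oracle gives each correct value probability $2/3$. This led them to ask in general what makes an oracle "sufficiently good".

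We settle these questions for random $k$-SAT with large $k$. The main obstacle is that an oracle may depend on the instance in an arbitrary way, so that the solver has no independent randomness in the formula left to explore. We overcome it by proving lower bounds that hold for all oracles simultaneously.

### A. Contributions

- We identify $1-1/k$ as the critical confidence for both solvers. If all marginals stay $(1+\varepsilon)/k$ away from $0$ and $1$, no oracle reaches density $2^k/k^{1/4}$, a vanishing fraction of the satisfiability threshold. With $(1-\varepsilon)/k$ in its place, the threshold can be reached.
- We show that no GNN of bounded depth reaches density $2^k/k^{1/4}$. This holds for arbitrary marginals and for exponentially long runs of the solver.
- We determine the MT barrier, including its leading constant, for marginals down to $\ln^4k/k$. To leading order, knowledge of the instance does not raise it. For the ordinary MT algorithm it is $(1+o_k(1))\,2^{k+1}/k^2$.

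### B. Related work

*SLS on random formulas:* A mean-field analysis in Ref. [4] places the barrier of uniform WalkSAT near $2^k/k$, and Ref. [5] proves linear running time below $2^k/(25k)$. The closest earlier lower bound is Ref. [6], where uniform WalkSAT is shown to need exponential time above $c\,2^k\ln^2k/k$. For that single oracle, this density is lower than the one in Theorem III.1. We take from Ref. [6] the plan of deriving a repulsive drift from quasirandom properties, and our Lemma B.1 is a relative of its "mist" construction. Appendix E uses deferred decisions and private variables in the spirit of Ref. [5].

*Limits of the MT algorithm:* The barrier was observed experimentally in Ref. [7]. The local lemma with an instance-dependent bias handles about $2^{k+1}/(ek)$ occurrences per variable [8]. This corresponds to a density that is a factor $e$ below the barrier we find for fair coins. Ref. [9] gives lower bounds on specially constructed formulas. We are not aware of an earlier exponential lower bound for MT on uniformly random satisfiable $k$-SAT.

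*Predictions and GNNs:* Ref. [10] studies worst-case SAT with advice, and Ref. [11] benchmarks GNNs on random instances. Overlap arguments [12–15] limit local algorithms, and hence GNNs that output an assignment directly [16]. They do not cover an exponentially long search that follows the GNN. We first remove that search and then apply their method. The use of independent runs to eliminate advice in Appendix D parallels the multi-instance technique of Ref. [17].

## II. Methods

### A. Random $k$-SAT

A clause $c$ consists of a set $V(c)\subseteq[n]$ of $k$ variables and the unique pattern $s(c)\in\{0,1\}^{V(c)}$ that violates it. The random formula $\phi$ has $m=\lfloor\alpha n\rfloor$ independent uniform clauses. We write $\mathcal U(x)$ for the clauses of $\phi$ violated by $x$, $\phi(x)$ for their number, and $d(x,y)$ for Hamming distance.

The parameters $k$ and $\alpha$ are fixed, and *with high probability* (w.h.p.) refers to $n\to\infty$. The formula is satisfiable w.h.p. up to $\alpha=2^k\ln2-O(k)$ [3].

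### B. Oracle-based SLS

An *oracle* $O$ is a product distribution $P_O(x)=\prod_vp_v(x_v)$ with all $p_v(b)>0$. This is the form produced by the networks of Ref. [1]. It is *$\delta$-bounded* if all $p_v(b)\ge\delta$, so that its confidence in any value is at most $1-\delta$. The *weight* of $v$ at $x$ is $w_v(x)=1-p_v(x_v)$.

Both solvers of Ref. [1] start from $x\sim O$ and, in each step, choose $c\in\mathcal U(x)$ uniformly.

- *MT* redraws all variables of $c$ from $O$.
- *WalkSAT* flips one variable $v\in V(c)$, chosen with probability proportional to $w_v(x)$.

A solver *stalls* on $(\phi,O)$ if its probability of finding a solution within $e^{\gamma n}$ steps is at most $e^{-\gamma n}$. In every statement, $\gamma>0$ is independent of $n$, $\phi$ and $O$.

An *oracle factory* is any map from formulas to oracles. It is *local* if each $p_v$ depends only on the part of $\phi$ within a bounded distance of $v$ in the clause–variable graph. The distance may depend on $k$ but not on $n$. This includes every message-passing GNN of bounded depth, with any width and any training.

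Finally, we define the *flip number*
$$f(O)=\frac kn\sum_{v}h_v,\qquad h_v=2p_v(0)p_v(1).$$
It is the expected number of changes when $k$ random variables of a sample from $O$ are redrawn.

## III. Main results

Throughout, $0<\varepsilon<1$.

### A. How confident a "sufficiently good" oracle must be

**Theorem III.1.**

(a) *Every satisfiable $k$-CNF with $k\ge2$ has a $\frac{1-\varepsilon}{k}$-bounded oracle with which both solvers take $O(n/\varepsilon)$ expected steps.*

(b) *Let $k\ge k_0(\varepsilon)$ and $\alpha\ge2^k/k^{1/4}$. Then w.h.p. both solvers stall on $(\phi,O)$ for every $\frac{1+\varepsilon}{k}$-bounded oracle $O$.*

Part (a) is elementary, and for WalkSAT it follows from the drift criterion in Appendix A of Ref. [1]. At $k=3$ the critical confidence $1-1/k$ is their value $2/3$. Part (b) says that, for large $k$, this much confidence is necessary on typical instances.

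The proof, in Appendix B, shows that near any assignment the atypical structure of $\phi$ is confined to a small set of variables. Outside this set the solver makes more than one random change for each change it repairs. These changes accumulate and keep violating clauses.

### B. Graph neural networks as oracle factories

**Theorem III.2.** *Let $k\ge k_0$ and $\alpha\ge2^k/k^{1/4}$. For every local factory $F$, w.h.p. both solvers stall on $(\phi,F(\phi))$.*

No bound on the confidence is assumed here. We show that a solver can succeed only if rounding its oracle already lands close to an assignment with very few violated clauses. Appendix C rules this out for local factories.

### C. The exact barrier of the MT algorithm

**Theorem III.3.** *Let $k\ge k_0(\varepsilon)$, and consider $\frac{\ln^4k}{k}$-bounded oracles.*

(a) *W.h.p., MT stalls on $(\phi,O)$ for every such oracle with $\alpha\ge(1+\varepsilon)\dfrac{2^k}{kf(O)}$.*

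(b) *If $O$ is chosen independently of $\phi$ and $\alpha\le(1-\varepsilon)\dfrac{2^k}{kf(O)}$, then w.h.p. MT finds a solution within $\lceil4n/(\varepsilon kf(O))\rceil$ steps.*

Let $\alpha^*(\delta)$ be the supremum of the densities at which some factory with $\delta$-bounded outputs makes MT succeed w.h.p. in polynomial time. The factory may use unlimited computation.

**Corollary III.4.** *Uniformly for $\ln^4k/k\le\delta\le1/2$,*
$$\alpha^*(\delta)=(1+o_k(1))\,\frac{2^k}{2\delta(1-\delta)k^2}.$$
*This value is attained asymptotically by the constant oracle $p_v(1)=\delta$.*

*Proof.* Every $\delta$-bounded oracle has $f(O)\ge2\delta(1-\delta)k$, with equality for the constant oracle. Apply Theorem III.3. ∎

The location is the one suggested by the mean-field reasoning of Ref. [4]. A step repairs one clause and flips about $f$ variables, and each flip violates about $\alpha k/2^k$ new clauses. Appendix D shows that an adversarial oracle cannot defeat this count, even over exponentially many steps. Appendix E proves part (b).

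## IV. Conclusion and future work

For large $k$, oracle-based MT and WalkSAT can approach the satisfiability threshold only if the oracle is allowed confidence $1-(1+o_k(1))/k$. GNNs of bounded depth cannot get there at any confidence. In the range of Corollary III.4, all leading-order movement of the MT barrier comes from making fewer flips per step. This suggests a control for experiments: compare a learned oracle with an instance-independent one of the same flip number.

Our theorems do not cover $k=3$, where the gains reported in Ref. [1] may well come from learned structure. We do not expect the exponent $1/4$ to be optimal. It also remains open whether correlated oracles can do better.

## Appendix A: Preliminaries

Put $\beta=\alpha/2^k$. If $\beta>1$, a first moment bound shows that $\phi$ is unsatisfiable w.h.p., so we assume $\beta\le1$. We take $k$ large in terms of $\varepsilon$, and $n$ large in terms of $k$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in the oracle. A probability is *negligible* if it is $e^{-\Omega(n)}$, with a constant depending only on $k,\alpha,\varepsilon$.

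We work with a Poisson formula, in which each possible clause independently has $\mathrm{Po}(\lambda)$ copies, where $\lambda=\beta n/\binom nk$. The total equals $m$ with probability $\Omega(n^{-1/2})$, so failure probabilities $O(1/n)$ transfer to the original model. Sums over $\phi$ count copies, and
$$\mathbb E\exp\Big(\sum_{c\in\phi}g(c)\Big)=\exp\Big(\lambda\sum_c(e^{g(c)}-1)\Big).\tag{A1}$$

For $u\in[0,1]^n$ write $u(S)=\sum_{v\in S}u_v$, $u(c)=u(V(c))$ and $\langle u\rangle=\frac kn\sum_vu_v$. Set $W(x)=\langle w(x)\rangle$. Let $I$ be a uniform $k$-subset of $[n]$. Maclaurin's inequality gives $\mathbb E\prod_{v\in I}a_v\le(\frac1n\sum_va_v)^k$ for $a_v\ge0$. Hence
$$\mathbb Ee^{\theta u(I)}\le\exp\big((e^\theta-1)\langle u\rangle\big)\qquad(\theta\in\mathbb R),\tag{A2}$$
and $u(I)$ obeys the usual Chernoff bounds.

**Lemma A.1.** *Except with negligible probability, for all $x$ and all $u\in[0,1]^n$, each of*
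$$\phi(x),\qquad\sum_{c\in\mathcal U(x)}\big(u(c)-2\langle u\rangle\big)_+,\qquad\sum_{c\in\mathcal U(x)}\big(\tfrac12\langle u\rangle-u(c)\big)_+$$
*is at most $3n$.*

*Proof.* By (A1), $\mathbb Ee^{\phi(x)}\le e^{(e-1)n}$, and $2^ne^{(e-4)n}$ is negligible. By (A2), both $\mathbb Ee^{u(I)-2\langle u\rangle}$ and $\mathbb Ee^{\langle u\rangle/2-u(I)}$ are at most $1$. Since $e^{t_+}-1\le e^t$, the two sums have exponential moment at most $e^n$. Each therefore exceeds $3n$ with probability at most $e^{-2n}$. They are convex in $u$, so a union bound over the $4^n$ pairs with $u\in\{0,1\}^n$ suffices. ∎

## Appendix B: The critical confidence

*Proof of Theorem III.1(a).* Fix a solution, and give each of its values probability $1-\delta$, where $\delta=(1-\varepsilon)/k$. A violated clause contains a variable that disagrees with the solution. After an MT step it contains $1-\varepsilon$ such variables in expectation. For WalkSAT, the disagreeing variables have total weight at least $1-\delta$ and the others at most $1-\delta-\varepsilon$. In both cases the expected distance to the solution drops by at least $\varepsilon/2$ per step. ∎

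### 1. Confining the atypical structure

A *scale* is a function $\mu(c)=\sum_{v\in V(c)}a_v(s_v(c))$ with all $a_v(b)\in\{1/k,2/k,\dots,1\}$. There are at most $k^{2n}$ scales. All satisfy $\mu\ge1$, and $\mu\equiv1$ is one of them.

**Lemma B.1.** *Let $R\ge n/k$ and $E\ge4R\ln k$ be linear in $n$. Except with negligible probability, for every $x$ and every scale $\mu$ there is a set $Z$ with $|Z|\le4Rn\ln k/E$ and the following property. For any $y$ with $d(x,y)\le R$, put*
$$D=\{v\notin Z:y_v\ne x_v\},\qquad\xi=k|D|/n,\qquad j_c=|V(c)\cap D|.$$
*Then*
$$\phi(y)\ge\tfrac12\beta n(1-e^{-\xi})-E,\tag{B1}$$
$$\sum_{c\in\mathcal U(y)}\frac{(j_c-1)_+-1000\xi}{\mu(c)}\le E\qquad\text{if }\xi\le10^{-3}.\tag{B2}$$

*Proof.* We prove the stronger inequalities in which only clauses with $j_c\ge1$ are counted.

First fix $x,\mu,Z,y$ with $\xi>0$, the case $\xi=0$ being trivial. The count in (B1) is Poisson with mean at least $\beta n(1-e^{-\xi})$. By (A1) with $g=-1$ on these clauses, (B1) fails with probability at most $e^{-E}$.

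For (B2), let $g$ be the summand, set to zero if $j_c=0$. If $j_c=1$, then $e^g-1\le-500\xi/\mu$. If $j_c=j\ge2$, then $e^g-1\le e^j/\mu$ by convexity.

Take a uniform clause among all those that $y$ would violate, and set $\psi_j=\mathbb E[1/\mu\mid j_c=j]$. Let $\rho\in[1,k]$ be $k$ times the mean of $a_v(y_v)$ outside $D$. Jensen's inequality gives $\psi_1\ge1/(2\rho)$. For $j\le k/2$, applying (A2) to the $k-j$ variables outside $D$ gives
$$\Pr(\mu\le\rho/4\mid j_c=j)\le e^{-\rho/16}\le6/\rho,$$
so $\psi_j\le10/\rho$. For $j>k/2$ we have $\psi_j\le1\le2j/\rho$. Thus $\psi_j\le20j\psi_1$ for all $j$. Since $\Pr(j_c=1)\ge\xi-\xi^2$ and $\Pr(j_c=j)\le\xi^j/j!$,
$$\mathbb E(e^g-1)\le\psi_1\Big(-250\xi^2+20\sum_{j\ge2}\frac{j(e\xi)^j}{j!}\Big)\le0.$$
By (A1), inequality (B2) also fails with probability at most $e^{-E}$.

Now start from $Z=\emptyset$. Whenever some $y$ violates one of the inequalities, add to $Z$ all variables on which $y$ and $x$ differ. Suppose this happens for $y^1,\dots,y^r$, where $r=\lceil4n\ln k/E\rceil$.

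A clause counted in round $i$ contains a variable on which $y^i$ differs from all earlier $y^l$. It is therefore not counted in an earlier round, and the $r$ failures are independent for a fixed sequence. Each $y^i$ has at most $(ek)^R\le e^{E/3}$ choices. The probability that such a sequence exists for some $x$ and $\mu$ is at most $2^nk^{2n}(2e^{-2E/3})^r$, which is negligible. Otherwise the procedure stops with $|Z|\le(r-1)R$. ∎

### 2. The drift argument

The following proposition contains Theorem III.1(b). Put
$$L=k^{0.3},\qquad\xi_0=\varepsilon/8000,\qquad\eta=\xi_0/10.$$

**Proposition B.2.** *Let $k^{-1/4}\le\beta\le1$, and let $\tau\ge0$ be the first time with $\phi(x_\tau)<\eta\beta n$. There is $\gamma>0$ such that, except with negligible probability over $\phi$, both solvers satisfy*
$$\Pr\big(\tau\le e^{\gamma n},\ W(x_\tau)\ge2L\big)\le e^{-\gamma n}$$
*for every oracle, and $\Pr(\tau\le e^{\gamma n})\le e^{-\gamma n}$ for every $\frac{1+\varepsilon}k$-bounded oracle.*

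*Proof.* Fix a formula satisfying Lemma A.1, and Lemma B.1 with $R=\ell n/k$ in both of the following regimes.

| Regime | $\ell$ | $E$ | Resulting size of $Z$ | Condition on the state |
|---|---|---|---|---|
| I | $1$ | $nk^{-0.27}$ | $o(Ln/k)$ | $W\ge L$ |
| II | $L$ | $nk^{-0.6}$ | $o(n)$ | $W\le3L$ |

Regime II is used only for $\frac{1+\varepsilon}k$-bounded oracles. We take $\mu\equiv1$, except for WalkSAT in regime II. There, $a_v(b)$ is $1-p_v(b)$ rounded up to a multiple of $1/k$.

To treat the start of the run like any other time, draw $x_{-n^2}\sim O$ and perform $n^2$ *free steps*, each of which redraws a uniform $k$-set. Then $x_0\sim O$, as required.

Fix a regime and a time $s$, and let $Z$ be the set belonging to $x_s$. For $t\ge s$, define $D_t$ and $\xi_t$ from $y=x_t$. Let $F(s,t)$ count the flips between times $s$ and $t$. Call $t$ *admissible* if:

- $F(s,t)\le R$ and $\xi_t\le\xi_0$;
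- $W(x_t)$ meets the condition of the regime;
- either $t<0$ or $\phi(x_t)\ge\eta\beta n$.

Let $G$ be the expected increase of $|D_t|$ in the next step, and $H$ the expected number of flips. We claim that at admissible times
$$G\ge\frac{\varepsilon}{60\ell}\max(1,H).\tag{B3}$$

Write $w=w(x_t)$ and $W=W(x_t)$. Let $u$ equal $w$ outside $Z\cup D_t$ and zero elsewhere. Then $\langle u\rangle=(1-o(1))W$ in regime I, and $\langle u\rangle\ge1$ in regime II. A free step has $G\ge\langle u\rangle-\xi_t$ and $H=W$, which gives (B3).

A solver step on $c$ increases $|D_t|$ in expectation by at least $(u(c)-j_c)/M_c$. Here $M_c=1$ for MT and $M_c=w(c)$ for WalkSAT. Note that $3n/\phi(x_t)=o(L)$.

*Regime I.* By Lemma A.1, the averages of $j_c$ and $w(c)$ over $\mathcal U(x_t)$ are $o(W)$ and at most $3W$, respectively. By the same lemma, all but an $o(1)$ fraction of these clauses have
$$u(c)\ge W/3,\qquad j_c\le W/6,\qquad w(c)\le3W.$$
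For MT this gives $G\ge W/4$ and $H\le3W$. For WalkSAT an exceptional clause loses at most $1$, so $G\ge1/20$ and $H=1$.

*Regime II.* Call $c$ *crowded* if more than $\varepsilon k/4$ of its variables lie in $Z\cup D_t$. Lemma A.1 allows at most $15n/(\varepsilon k)$ crowded violated clauses. Every other clause has $u(c)\ge(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. Hence
$$u(c)-j_c\ge\varepsilon/2-(j_c-1)_+-2\cdot\mathbf 1\{c\text{ crowded}\}.$$
We have $M_c\ge1$ and $\mu(c)/2\le M_c\le\mu(c)$. Summing and using (B2),
$$\phi(x_t)\,G\ge\frac\varepsilon4\sum_{c\in\mathcal U(x_t)}\frac1{\mu(c)}-3E.$$
Here $E/\phi(x_t)=o(1/L)$, and the average of $w(c)$ is at most $7L$. For MT we get $G\ge\varepsilon/5$ and $H\le7L$. For WalkSAT, Jensen's inequality bounds the average of $1/\mu$ below by $1/(14L)$, so $G\ge\varepsilon/(60L)$. This proves (B3).

The process $Y_t=|D_t|-\varepsilon F(s,t)/(120\ell)$ has increments bounded by $2k$. Its drift is at least $\varepsilon/(120\ell)$ at admissible times. Fix $t_1\ge s$. By Azuma's inequality, summed over $t_2$, except with negligible probability
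$$Y_{t_2}-Y_{t_1}\ge\frac{\varepsilon(t_2-t_1)}{240\ell}-\frac{\xi_0n}{4k}\tag{B4}$$
whenever all times in $[t_1,t_2)$ are admissible. For small $\gamma$, a union bound gives (B4) for all $s,t_1\le e^{\gamma n}$ and both regimes, except with probability $e^{-\gamma n}$. In particular, admissible intervals are shorter than $n^2$.

Suppose now that $\tau\le e^{\gamma n}$. Use regime I if $W(x_\tau)\ge2L$, and regime II otherwise. Let $s\ge-n^2$ be minimal with $F(s,\tau)\le R$. A flip changes $W$ by at most $k/n$, so a time in $[s,\tau)$ can be inadmissible only because $\xi_t>\xi_0$.

If $\xi_t\le\xi_0$ throughout $[s,\tau]$, then $s>-n^2$, and so $F(s,\tau)>R-k$. Now (B4) gives $\xi_\tau>\xi_0$, a contradiction. Thus there is a last $t\le\tau$ with $\xi_t>\xi_0$. Applying (B4) after that time gives $\xi_\tau\ge\xi_0/2$. By (B1),
$$\phi(x_\tau)\ge\xi_0\beta n/5-E>\eta\beta n,$$
which contradicts the definition of $\tau$. ∎

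## Appendix C: Local factories

*Proof of Theorem III.2.* Let $\sigma(\phi)$ assign to each variable its more likely value under $F(\phi)$, with ties set to $0$. If $W(y)<2L$, then $d(y,\sigma)\le4Ln/k$. Put $\rho=5L/k$. By Proposition B.2 with $\varepsilon=1/2$, it suffices to show that the probability $q$ of the event
$$\exists y:\quad d(y,\sigma(\phi))\le\rho n,\qquad\phi(y)\le\beta n/100\tag{C1}$$
tends to zero.

Adding a clause changes $\sigma$ only in a neighbourhood of bounded radius, whose size has bounded second moment. The Poisson and fixed-size formulas can be coupled to differ in $O(\sqrt n)$ clauses in expectation. The slack in (C1) therefore lets us work with the Poisson formula.

Let $\phi^1,\dots,\phi^k$ share a Poisson formula of intensity $(1-t)\lambda$ and have independent private parts of intensity $t\lambda$. Write $\sigma^i=\sigma(\phi^i)$. The function $\Delta(t)=\mathbb E\,d(\sigma^1,\sigma^2)$ is continuous, and $\Delta(0)=0$.

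The Poincaré inequality [18] bounds the variance of a Poisson functional by the expected squared effect of adding a point, integrated over the intensity. Hence $d(\sigma^1,\sigma^2)$ has variance $O(n)$, uniformly in $t$. Note also that a ball of radius $13\rho n$ contains $e^{o(\beta n)}$ assignments.

If $\Delta(1)\le10\rho n$, take $t=1$. W.h.p. any witness to (C1) for $\phi^1$ lies within $12\rho n$ of $\sigma^2$, which is independent of $\phi^1$. A fixed $y$ has $\phi^1(y)\le\beta n/100$ with probability at most $e^{-\beta n/2}$. A union bound over the ball gives $q\to0$.

Otherwise choose $t$ with $\Delta(t)=10\rho n$. By conditional independence and Jensen's inequality, all $k$ formulas satisfy (C1) with probability at least $q^k$. W.h.p. the witnesses $y^1,\dots,y^k$ then have pairwise distances in $[7\rho n,13\rho n]$. There are at most $2^ne^{o(k\beta n)}$ such tuples.

For a fixed tuple, count the clauses of $\phi^i$ violated by $y^i$ and by no other $y^j$. These counts are independent Poisson variables with means at least $\beta n(1-ke^{-7\rho k})\ge0.99\beta n$. All are at most $\beta n/100$ with probability at most $e^{-k\beta n/2}$. Since $k\beta\ge k^{3/4}$, a union bound gives $q^k\to0$. ∎

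The bounds depend only on the radius of the factory. Random node features are therefore covered by conditioning on them.

## Appendix D: The MT algorithm above its barrier

We prove Theorem III.3(a). In this appendix and the next,
$$A=\ln^4k,\qquad\delta=A/k,\qquad\eta=\varepsilon/100,\qquad\nu=n/(kf).$$
We have $h_v\ge\delta$ and $A\le f\le k/2$. The hypothesis reads $\beta n\ge(1+\varepsilon)\nu$. We also use
$$N_1=\Big\lceil\frac{n\ln^2k}k\Big\rceil,\qquad K=\frac{100\,n\ln k}k,\qquad N_2=\Big\lceil\frac{2K}A\Big\rceil,\qquad\zeta=\frac n{k\ln k}.$$
Note that $N_2\ln k=o(\zeta)$.

Round each marginal towards $1/2$, to a multiple of $k^{-10}/2$. This preserves the hypotheses and leaves at most $(2k^{10})^n$ oracles. All quantities below are defined from the rounded oracle.

Consider an event concerning at most $4kn$ consecutive steps, started from a fixed assignment or from the initial sample. Running the original oracle instead increases its probability by a factor of at most
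$$(1+k^{-9})^{5k^2n}\le e^{n/k^6}.\tag{D1}$$
We estimate such events for the rounded oracle and transfer them by (D1).

Let $\omega_V(c)=\sum_{v\in V(c)\cap V}(1-p_v(s_v(c)))$. We use three definitions.

- A clause is *heavy* if $\omega_{[n]}(c)\ge(1-\eta)f$.
- A state is *active* if it violates at least $\eta\nu$ heavy clauses of $\phi$.
- A step is *legal* if it starts from an active state.

Active states have $\phi(x)\ge3n/k^3$. We show that the run stays active for exponentially many steps.

### 1. Comparison with independent resampling

Let $\pi_{x,V}(c)$ be the probability that $c$ is violated after the variables in $V$ are redrawn in $x$. Put $P(c)=\pi_{x,[n]}(c)$.

**Lemma D.1.** *Except with negligible probability, for all rounded oracles,*

(i) $\sum_{c\in\phi:\,V(c)\cap B=\emptyset}P(c)\le nk^{-20}$ *whenever $|B|=N_1$;*

(ii) $\sum_{c\in\phi}\pi_{x,V}(c)e^{\omega_V(c)}\le nk^{350}$ *for all $x$ and all $V$ with $h(V)\le2K$.*

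*Proof.* For $0\le g\le1$, (A1) shows that $\sum_{c\in\phi}g(c)$ exceeds twice its mean plus $11n\ln k$ with probability at most $k^{-11n}$. This allows a union bound over all oracles, assignments and sets.

For (i), take $g$ to be $e^A$ times the summand, using $P(c)\le e^{-A}$. The sum in (i) has mean at most $n(1-N_1/n)^k\le ne^{-\ln^2k}$.

For (ii), the summand is at most $1$ because $te^{1-t}\le1$. Moreover, $\sum_bp_v(b)e^{1-p_v(b)}\le1+(e-1)h_v$. Maclaurin's inequality then bounds the mean by $n\exp((e-1)kh(V)/n)\le nk^{344}$. ∎

Until Sec. D.3, fix a formula satisfying Lemmas A.1 and D.1. For a start $x$ and a sequence $\mathbf c=(c_1,\dots,c_N)$ of clause copies, put $V_0=\emptyset$ and $V_i=V_{i-1}\cup V(c_i)$. Let
$$q(\mathbf c)=\prod_i\pi_{x,V_{i-1}}(c_i),$$
and let $Q_{\mathbf c}$ be the law of $x$ with $V_N$ redrawn. A start drawn from $O$ is covered by taking $V_0=[n]$. The next lemma rests on the resampling-table observation of Ref. [2].

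**Lemma D.2.** *The probability that the next $N$ steps are legal, use $\mathbf c$ and end at $z$ is at most*
$$\big(k^3/(3n)\big)^N\,q(\mathbf c)\,Q_{\mathbf c}(z).$$
*Moreover, $\sum_{\mathbf c}q(\mathbf c)\le(3n)^N$. Consequently, if sets $Y_{\mathbf c}$ satisfy $Q_{\mathbf c}(Y_{\mathbf c})\le a$, the steps are legal and end in $Y_{\mathbf c}$ with probability at most $k^{3N}a$.*

*Proof.* Every value drawn is either final or equal to the violating value of the next selected clause containing that variable. So $\mathbf c$ and $z$ determine all draws, whose joint probability is $q(\mathbf c)Q_{\mathbf c}(z)$. Each legal selection has probability at most $k^3/(3n)$. Finally, $\sum_{c\in\phi}\pi_{x,V}(c)$ is an expected number of violated clauses, so it is at most $3n$. ∎

**Lemma D.3.** *With either oracle, the probability that the first $t$ steps are legal and $W(x_t)<(1-\eta/2)f$ is at most $(t+1)e^{-n/k}$.*

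*Proof.* Split the run into blocks of $N_1$ steps. A block *covers* if it leaves fewer than $N_1$ variables untouched.

Take $N_1\le N\le2N_1$ and any start. By Lemma D.2, the probability that $N$ steps are legal, begin with a covering block and end at $z$ is at most
$$k^{3N}\delta^{-N_1}P_O(z)\le k^{7N_1}P_O(z).\tag{D2}$$
From the initial sample, the same bound holds for all $N\le2N_1$ without covering.

By Lemmas D.2 and D.1(i), a block started from $O$ is legal and fails to cover with probability at most $\binom n{N_1}k^{-17N_1}\le k^{-16N_1}$. By (D2), a given block is thus the first to fail, with all steps so far legal, with probability at most $k^{-9N_1}$.

Under $P_O$, the sum $\sum_vw_v$ has mean $fn/k$. Therefore
$$P_O\big(W<(1-\eta/2)f\big)\le\exp\big(-\eta^2An/(8k)\big).$$
Apply (D2) from the start of the last complete block, or from the initial sample if $t<N_1$. Since $N_1\ln k=o(An/k)$, a union bound and (D1) finish the proof. ∎

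### 2. An active run keeps moving

We pass to continuous time, selecting each violated clause at rate $1$. The sequence of steps is that of MT.

A *window* is either a run of duration $T=k$ from a fixed assignment, or a run of duration $T\in\{0,1/n,\dots,k\}$ from the initial sample. Let $\mathcal B$ be the event that:

- the window has at most $4kn$ steps, all legal;
- $x_t$ is active for $t\le T-1/n$;
- $x_T$ is not active, although $W(x_T)\ge(1-\eta/2)f$.

The *final segment* is the shortest terminal stretch of steps whose variables $V$ satisfy $h(V)\ge K$. Let $t_0$ be the time of its first step and $y$ the state just before. If there is no such stretch, the segment is the whole window, with $t_0=0$ and $y=x_0$. For a $k$-set $I$, let $\Lambda(I)$ be the time in $[t_0,T]$ during which $x_t$ agrees with $x_T$ on $I$.

**Lemma D.4.** *Prescribe any $5kn$ assignments. With probability at least $1-e^{-n/k^3}$, the event $\mathcal B$ implies:*

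(i) *$x_T$ has distance at least $K/10$ from the prescribed assignments and from all states visited before $t_0$;*

(ii) $\mathbb E_Ie^{-\Lambda(I)}\ge(1-6\eta)\eta$.

*Proof.* Each exceptional event below has probability at most $e^{-2n/k^3}$. We can therefore take union bounds over the polynomially many choices of step indices.

Call $\sum_i\omega_{V_{i-1}}(c_i)$ the *reused weight* of a stretch. Consider a stretch of $N\le N_2$ steps. By Lemmas D.2 and D.1(ii), it is legal, has $h(V_N)\le2K$ and has reused weight at least $\zeta$ with probability at most $k^{353N}e^{-\zeta}\le e^{-\zeta/2}$. Exclude this for all stretches.

Each repeated occurrence of a variable contributes at least $\delta$ to the reused weight. For the stretches just considered, $h(V_N)\ge\delta|V_N|\ge AN-\zeta$. Hence every stretch of $N_2$ steps has $h(V)>K$. The final segment thus has at most $N_2$ steps and reused weight below $\zeta$.

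Heavy clauses are selected at rate at least $\eta\nu$ while the state is active. For each positive multiple $a\le T$ of $\eta$, we may therefore assume at least $(1-\eta)\eta\nu a$ such steps in $(T-a,T]$. The exceptional probability is at most $e^{-\eta^4\nu/3}$. In particular, a window of duration $k$ has more than $N_2$ steps.

(i) Suppose the segment has $h(V)\ge K$, and let $z$ be determined before it begins. Under $Q_{\mathbf c}$, the distance from $z$ dominates a sum of independent indicators with mean at least $h(V)/2\ge K/2$. By Lemma D.2, the distance is below $K/10$ with probability at most $k^{3N_2}e^{-K/5}$. In the remaining case, the window starts from $O$ and has fewer than $N_2$ steps. The same bound then applies with $V_0=[n]$.

(ii) Let $a<T-t_0$ be a positive multiple of $\eta$. Let $V'$ consist of the variables that the segment first redraws after time $T-a$. Subtracting the reused weight from the weight of the heavy steps gives
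$$\sum_{v\in V'}w_v(y)\ge(1-\eta)^2\eta a\frac nk-\zeta\ge(1-\eta)^3\eta a\frac nk.$$
The left side is the mean size, under $Q_{\mathbf c}$, of $S=\{v\in V':x_{T,v}\ne y_v\}$. Put $\eta'=(1-\eta)^4\eta$. By Lemma D.2 and Chernoff's bound, $|S|\ge\eta'an/k$ except with probability $k^{3N_2}e^{-\eta^4n/(3k)}$.

If $I$ meets $S$, then $\Lambda(I)\le a$. Thus $\Pr_I(\Lambda>a)\le e^{-\eta'a}$, which is trivially true for $a\ge T-t_0$ as well. So $\Lambda$ is dominated by $\eta$ plus an exponential variable of rate $\eta'$, and
$$\mathbb E_Ie^{-\Lambda}\ge e^{-\eta}\frac{\eta'}{1+\eta'}\ge(1-6\eta)\eta.\qquad∎$$

### 3. Removing the oracle's knowledge of the instance

**Lemma D.5.** *Except with negligible probability over $\phi$, we have $\Pr(\mathcal B\mid\phi)\le e^{-n/k^4}$ for all rounded oracles and all windows.*

*Proof.* Fix an oracle and a window. Perform $r=k^4$ runs that are independent given $\phi$. To realize them, mark each clause copy with $r$ Poisson clocks of rate $1$, and attach a fresh oracle sample to each ring. A copy is *used* if, in some run, its clock rings while it is violated.

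The starts and the used copies, with their marks, determine all trajectories. Let $\Theta(c)$ be the total time for which $c$ is violated in the $r$ runs. We claim that, given these data, the numbers of unused copies of the clauses $c$ are independent Poisson variables with means
$$\lambda e^{-\Theta(c)}.\tag{D3}$$

Indeed, let $\Pi$ be the marked Poisson process. A subset $X\subseteq\Pi$ is the used set exactly when two conditions hold. First, running $X$ alone uses all of $X$. Second, no point of $\Pi\setminus X$ rings while violated along the resulting trajectories. The Mecke formula [18] states that
$$\mathbb E\sum_{X\subseteq\Pi}g(X,\Pi\setminus X)=\sum_{j\ge0}\frac1{j!}\int\mathbb E\,g(\{z_1,\dots,z_j\},\Pi)\,dz_1\cdots dz_j,$$
where the integrals are against the intensity. Given the used set, the remainder is therefore a copy of $\Pi$ conditioned on the second condition. This proves (D3).

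Let $\mathcal C_i$ consist of all possible heavy clauses violated by the endpoint of run $i$ and by no other endpoint. These sets are disjoint. Put
$$m_i=\lambda\sum_{c\in\mathcal C_i}e^{-\Theta(c)},$$
and let $\mathcal G$ be the event that $m_i\ge(1+\varepsilon/2)\eta\nu$ for all $i$. This event is determined by the trajectories. By (D3), Poisson tail bounds and $\nu\ge2n/k^2$,
$$\Pr(\mathcal G\text{ holds and no endpoint is active})\le e^{-rn/k^3}.\tag{D4}$$

Suppose every run lies in $\mathcal B$ and satisfies the conclusions of Lemma D.4 with respect to the states of every other run. We check that $\mathcal G$ holds. Take a uniform $I$, and let $c$ be the clause on $I$ violated by endpoint $i$. A state at distance at least $K/10$ from that endpoint violates $c$ with probability at most $k^{-10}$. Hence
$$\mathbb E_I[\Theta(c)-\Lambda(I)]\le rk\cdot k^{-10}=o(1),$$
and another endpoint violates $c$ with probability $o(1)$. By (A2) and $W(x_T)\ge(1-\eta/2)f$, the clause is heavy with probability $1-o(1)$. Therefore
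$$m_i\ge\beta n\big((1-6\eta)\eta-o(1)\big)\ge(1+\varepsilon/2)\eta\nu.$$

Now let $\phi$ satisfy Lemmas A.1 and D.1, and suppose $b=\Pr(\mathcal B\mid\phi)>e^{-n/k^4}$. By Lemma D.4, the event in (D4) has conditional probability at least
$$b^r-r^2b^{r-2}e^{-n/k^3}\ge b^r/2.$$
Such formulas thus have probability at most $2e^{rn/k^4-rn/k^3}=2e^{-(k-1)n}$. This allows a union bound over the $(2k^{10})^n$ oracles and the $2^n+kn+1$ windows. ∎

*Proof of Theorem III.3(a).* Run the original oracle, and let $\tau$ be the first time at which the state is not active. Put $M=\lceil e^{n/k^5}\rceil$, and suppose $\tau$ occurs within $M$ steps.

Steps occur at rate at least $3n/k^3$ before $\tau$. Together with Lemma D.3, this shows that $\tau\le M$ and $W(x_\tau)\ge(1-\eta/2)f$, except with probability $e^{-n/k^2}$.

Let $T$ be the first multiple of $1/n$ with $T\ge\tau$. The total rate is at most $3n$, so with probability at least $e^{-3}$ no step occurs in $(\tau,T]$. In that case the window ending at $T$ either lies in $\mathcal B$ or has more than $4kn$ steps. For a fixed $T$, the latter has probability at most $e^{-n}$.

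Sum over the $nM+1$ values of $T$, using the Markov property, Lemma D.5 and (D1). The total probability is at most $e^{-n/k^5}$. A solution is never active, so MT stalls. ∎

## Appendix E: The MT algorithm below its barrier

We prove Theorem III.3(b). The oracle is now fixed and is not rounded, and $\beta kf\le1-\varepsilon$. Put $N=\lceil4\nu/\varepsilon\rceil$, so that $kN=o(n)$. Let $I_1,I_2,\dots$ be independent uniform $k$-sets.

**Lemma E.1.** *With probability $1-O(n^{-2})$ there are disjoint sets $R_i\subseteq I_i$, for $i\le N$, such that*
$$|R_i|\ge k/2,\qquad h(I_i\setminus R_i)\le\eta f,\qquad\Big|I_i\cap\bigcup_{j\ne i}R_j\Big|\le4.$$

*Proof.* Call $i$ *bad* if the variables that $I_i$ shares with other $I_j$, $j\le N$, number more than $k/2$ or have $h$-weight above $\eta f$. The union of the other sets has size $o(n)$. Except with negligible probability, its $h$-weight is at most $2fN\le9n/(\varepsilon k)$. By (A2), $i$ is bad with probability at most $k^{-20}$.

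Changing one set changes the number of bad indices by at most $2k+1$. By the bounded differences inequality, there are at most $nk^{-15}$ bad indices, except with negligible probability.

Define the *deficiency* of a family of $t$ sets as $kt$ minus the size of their union. The probability that some family with $t\le nk^{-10}$ has deficiency above $2t$ is at most
$$\sum_{2\le t\le nk^{-10}}\binom Nt\binom{kt}{2t}\Big(\frac{2kt}n\Big)^{2t}\le\sum_{2\le t\le nk^{-10}}\Big(\frac{e^3k^4t}n\Big)^t=O(n^{-2}).$$
Assume there is no such family.

Start with the bad sets, and repeatedly add a set having at least four variables in the current union. Each addition raises the deficiency by at least $4$, so the family at most doubles. Call the result $\mathcal F$. For sets outside $\mathcal F$, let $R_i$ consist of their unshared variables.

Any $t$ members of $\mathcal F$ have at most $4t$ occurrences of variables shared among them. So one member shares at most four variables with the rest. Removing such members in turn orders $\mathcal F$ so that each member meets the earlier ones in at most four variables. Let $R_i$ consist of its remaining variables. These sets have the stated properties. ∎

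*Proof of Theorem III.3(b).* Perform the flips of each step one at a time, and reveal clauses when they are first violated. The initial state reveals $\mathrm{Po}(\beta n)$ clauses. After a flip of $v$, generate $\mathrm{Po}(\beta k)$ uniform violated clauses containing $v$, and discard any whose multiplicity in $\phi$ was already revealed. This reproduces the Poisson formula.

Call all generated clauses *candidates*, and build the $i$th one on $I_i$. If it must contain a variable $v\notin I_i$, replace a uniform element of $I_i$ by $v$. Stop the run once it has made $N$ steps, or before a step if there are more than $N$ candidates.

Condition on $x_0$ and the sets $I_i$. We may assume Lemma E.1 and, by Chernoff's bound,
$$\sum_{i\le N}\sum_{v\in I_i}w_v(x_0)\le(1+\eta)fN.\tag{E1}$$
The applications of Azuma's inequality below fail with negligible probability.

In a step on candidate $i$, call a variable *own* if it lies in $R_i$. Call it *foreign* if it lies outside $I_i$ or in some other $R_j$, and *ordinary* otherwise. There are at most $5N$ foreign occurrences in total.

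*Repeated clauses.* Let $G$ be the total weight of the own variables in a step. It depends only on the candidate, and $G\ge\delta(k/2-1)\ge A/3$. If $X$ of these variables flip, then $\mathbb E(G/2-X)_+\le\mathbb Ee^{G/2-X}\le1$. By Azuma's inequality, these shortfalls sum to at most $2N$.

Before the candidate can be selected again, all $X$ variables must be flipped back, each at a separate foreign occurrence. Hence the sum of $G$ over repeated selections is at most $2(5N+2N)=14N$. In particular, there are at most $42N/A$ repeated selections.

*Flips.* The conditional expected number of flips in a step is the total weight of the values being replaced. We bound the sum of these weights over the run by distinguishing five cases.

- Foreign occurrences contribute at most $5N$.
- Values drawn at a foreign occurrence contribute at most $5N$.
- Own variables in repeated selections contribute at most $14N$.
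- The remaining initial values contribute at most $(1+\eta)fN$, by (E1).
- All other values were drawn at an ordinary occurrence. The weights of those drawn in one step have conditional mean at most $h(I_i\setminus R_i)\le\eta f$. By Azuma's inequality, they contribute at most $2\eta fN$.

The total is at most $(1+4\eta)fN$. By Azuma's inequality again, there are at most $(1+5\eta)fN$ flips.

The initial state and that many flips generate a Poisson number of candidates, with mean at most
$$\beta n+\beta k(1+5\eta)fN\le(1-0.7\varepsilon)N.$$
Except with negligible probability, there are therefore at most $(1-\varepsilon/2)N$ candidates. The number of steps is then at most $(1-\varepsilon/2)N+42N/A<N$. Neither stopping rule was reached, so the run ended at a solution. ∎
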